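\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\newcommand{\cP}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wto}{\rightharpoonup}

\title{\textbf{A short proof of convergence for inexact JKO and proximal-gradient algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Marino, Naldi and Villa proved that the inexact JKO scheme for a functional convex along generalized geodesics converges weakly to a minimizer, with a rate for the values. We give a short, self-contained proof. The main point is to take one proximal step from a cluster point and to use the iterates as test measures for that step. This makes the weak lower semicontinuity theorem behind the original proof unnecessary, and it does not use nonexpansivity of the proximal map. Two brief additions show that summable errors alone give convergence of the iterates, and that the same proof covers the proximal-gradient algorithm without any absolute continuity assumption.
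\end{abstract}

\section{Introduction}

The Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO} for a functional $\cG$ on the Wasserstein space $(\cP,W_2)$ iterates the proximal map
\[
J_\tau(\mu):=\argmin_{\nu\in\cP}\Big\{\cG(\nu)+\frac1{2\tau}W_2^2(\nu,\mu)\Big\}.
\]
Naldi and Savar\'e \cite{NS} showed that, under convexity along generalized geodesics, its orbits converge weakly to minimizers of $\cG$. Since $J_\tau$ can seldom be evaluated exactly, one wants the same conclusion for approximate steps. In Hilbert spaces this is classical \cite{Roc,BL}. In the Wasserstein space it is the main theorem of Di Marino, Naldi and Villa \cite{DNV}, of which we give a simpler proof.

\subsection{Inexact JKO}

Let $\cG:\cP\to(-\infty,+\infty]$ be proper, $W_2$-lower semicontinuous and convex along generalized geodesics, and suppose that it has a minimizer $\bar\nu$. Fix $\mu_0\in\cP$, stepsizes $\tau_n>0$ and tolerances $\epsilon_n\ge0$ with
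\begin{equation}\label{eq:standing}
\sum_{n\ge0}\tau_n=\infty,\qquad \sum_{n\ge0}\epsilon_n<\infty,
\end{equation}
and put
\[
\sigma_n:=\sum_{i=0}^{n-1}\tau_i,\qquad R:=W_2(\mu_0,\bar\nu)+\sum_{n\ge0}\epsilon_n .
\]
\emph{Weak convergence} means convergence of the integrals of all continuous functions that are $o(|x|^2)$ at infinity. This is the topology $\tau_{w,2}$ of \cite{DNV}. The following is \cite[Theorems 1.1 and 3.3]{DNV}, with explicit constants.

\begin{theorem}[Distance-type error]\label{thm:dist}
Suppose that $W_2(\mu_{n+1},\rho_n)\le\epsilon_n$ for all $n\ge 0$, where $\rho_n:=J_{\tau_n}(\mu_n)$.
\begin{enumerate}
\item For all $n\ge1$ we have $\min_{0\le i<n}\cG(\rho_i)-\inf\cG\le R^2/(2\sigma_n)$.
\item If $K:=\sum_{n\ge1}\frac{\sigma_n}{\tau_n}\epsilon_{n-1}^2<\infty$, then
\[
\cG(\rho_n)-\inf\cG\le\frac{R^2+K}{2\sigma_{n+1}}\qquad(n\ge0),
\]
and $\mu_n$ converges to a minimizer of $\cG$, weakly and in $W_p$ for every $p\in[1,2)$.
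\end{enumerate}
\end{theorem}

When the error is measured in the proximal objective, the estimates concern the computed iterates. The next statement corresponds to \cite[Theorems 1.2 and 3.8]{DNV}; Remark~\ref{rem:normalization} explains the normalization and the indexing.

\begin{theorem}[Variational-type error]\label{thm:var}
Suppose that, for all $n\ge0$,
\begin{equation}\label{eq:varerr}
\cG(\mu_{n+1})+\frac{W_2^2(\mu_{n+1},\mu_n)}{2\tau_n}\le\min_{\nu}\Big\{\cG(\nu)+\frac{W_2^2(\nu,\mu_n)}{2\tau_n}\Big\}+\frac{\epsilon_n^2}{2\tau_n}.
\end{equation}
\begin{enumerate}
\item For all $n\ge1$ we have $\min_{1\le i\le n}\cG(\mu_i)-\inf\cG\le R^2/\sigma_n$.
\item If $K':=\sum_{n\ge1}\frac{\sigma_n}{\tau_n}\epsilon_n^2<\infty$, then
\[
\cG(\mu_n)-\inf\cG\le\frac{2R^2+K'}{2\sigma_n}\qquad(n\ge1),
\]
and $\mu_n$ converges to a minimizer of $\cG$, weakly and in $W_p$ for every $p\in[1,2)$.
\end{enumerate}
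\end{theorem}

The rates come from a telescoping sum. The difficulty is to identify the limit: the iterates are only known to be weakly precompact, while $\cG$ is only assumed lower semicontinuous for $W_2$. The proof in \cite{DNV} imports two theorems from \cite{NS} for this purpose, the weak lower semicontinuity of geodesically convex functionals \cite[Theorem 4.2]{NS} and the Opial property \cite[Theorem 5.1]{NS}. It then passes from $\rho_n$ to $\mu_n$ through asymptotic regularity and a topological lemma \cite[Lemmas 3.2 and 2.5]{DNV}.

A second route has recently become available. Cherf, Coudreuse, Farinelli, Di Marino, Naldi and Santambrogio \cite{CCF} proved that $J_\tau$ is nonexpansive, and noted that this applies to inexact schemes. One can therefore follow the Hilbertian theory and compare $\mu_n$ with exact orbits. This still takes the discrete evolution variational inequality (EVI) and the Opial property. It adds to them the nonexpansivity theorem, which is proved by differentiating the Moreau envelope along geodesics.

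We show that the discrete EVI and the Opial property are enough, and we prove each in a few lines. Suppose that a minimizing sequence converges weakly to $\mu$. The EVI for the step \emph{starting at $\mu$} says that, in the limit, the sequence is at least as close to $J_\tau(\mu)$ as to $\mu$. The Opial property says that it is strictly closer to $\mu$ than to any other measure. Hence $J_\tau(\mu)=\mu$, and $\mu$ is a minimizer.

\subsection{Inexact proximal-gradient}

For $\cG(\mu)=\int F\,d\mu+\cH(\mu)$ with $F$ smooth and convex, the proximal-gradient algorithm alternates an explicit step for $F$ and a proximal step for $\cH$. Building on Salim, Korba and Luise \cite{SKL}, the paper \cite{DNV} gives it a separate analysis, which assumes that every measure in $\dom\cH$ is absolutely continuous. Its authors conjecture that this assumption can be weakened or removed. We reduce the algorithm to the JKO case by one coupling inequality, which holds for all measures.

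\subsection{Contributions and structure of the paper}

\begin{itemize}
\item We prove Theorems~\ref{thm:dist} and~\ref{thm:var} from textbook facts on optimal transport. Weak lower semicontinuity of $\cG$, asymptotic regularity and continuity properties of $J_\tau$ are not used.
\item We show that the conditions $K<\infty$ and $K'<\infty$ are not needed for convergence of the iterates (Proposition~\ref{prop:summable}).
\item We obtain the proximal-gradient theorems of \cite{DNV} by the same proof, without absolute continuity and with weaker conditions on the errors (Theorem~\ref{thm:PG}).
\end{itemize}

Section~\ref{sec:prelim} proves the two known lemmas that we need. Section~\ref{sec:JKO} treats the JKO scheme and Section~\ref{sec:PG} the proximal-gradient algorithm. The proofs of Theorems~\ref{thm:dist} and~\ref{thm:var} do not depend on the last two items above.

\section{Preliminaries}\label{sec:prelim}

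We describe couplings by random variables and write $X\sim\mu$ if $X$ has law $\mu$. A pair $X\sim\mu$, $Y\sim\nu$ is \emph{optimal} if $\E|X-Y|^2=W_2^2(\mu,\nu)$. Boundedness always refers to $W_2$. We use the following standard facts \cite[Sections 5.1, 5.3 and 7.1]{AGS}.

\begin{itemize}
\item[(F1)] The infimum defining $W_p$ is attained, $W_1\le W_2$, and $(\cP,W_2)$ is a complete metric space. Two couplings with a common marginal can be glued along that marginal.
\item[(F2)] A bounded sequence in $\cP$ has a subsequence converging narrowly to an element of $\cP$. For bounded sequences, narrow convergence, weak convergence and convergence in $W_p$, for any given $p\in[1,2)$, are equivalent.
\end{itemize}

Fact (F2) is Prokhorov's theorem together with the uniform integrability of subquadratic functions under a second moment bound. We write $\mu_n\wto\mu$ when $\{\mu_n\}_n$ is bounded and converges in these equivalent senses. Cluster points refer to this convergence.

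\begin{defi}[Convexity, as in \cite{DNV}]\label{def:convex}
A functional $\cH$ is convex along generalized geodesics if, for all $\mu\in\cP$ and $\alpha,\beta\in\dom\cH$, there are $X\sim\mu$, $Y\sim\alpha$, $Z\sim\beta$ such that $(X,Y)$ and $(X,Z)$ are optimal and the law $\nu_t$ of $(1-t)Y+tZ$ satisfies
\[
\cH(\nu_t)\le(1-t)\cH(\alpha)+t\cH(\beta)\qquad(0\le t\le1).
\]
\end{defi}

The first lemma and its argument come from \cite[Theorem 4.1.2]{AGS}; see \cite[Theorem 2.13]{DNV} for arbitrary base points.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Let $\cH$ be proper, lower semicontinuous and convex along generalized geodesics. Let $\tau>0$ and $\mu\in\cP$, and suppose that $\Phi:=2\tau\cH+W_2^2(\cdot,\mu)$ is bounded below. Then $\Phi$ has a unique minimizer $\rho$, and
\begin{equation}\label{eq:growth}
W_2^2(\rho,\nu)\le\Phi(\nu)-\Phi(\rho)\qquad\text{for all }\nu\in\cP.
\end{equation}
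\end{lemma}

\begin{proof}
Let $m:=\inf\Phi$ and $0<t<1$. In the notation of Definition~\ref{def:convex},
\[
W_2^2(\nu_t,\mu)\le\E|(1-t)Y+tZ-X|^2=(1-t)W_2^2(\alpha,\mu)+tW_2^2(\beta,\mu)-t(1-t)\E|Y-Z|^2 .
\]
Hence $m\le\Phi(\nu_t)\le(1-t)\Phi(\alpha)+t\Phi(\beta)-t(1-t)W_2^2(\alpha,\beta)$, that is,
\[
W_2^2(\alpha,\beta)\le\frac{\Phi(\alpha)-m}{t}+\frac{\Phi(\beta)-m}{1-t}.
\]
With $t=1/2$ this shows that a minimizing sequence is Cauchy. Its limit $\rho$ is a minimizer by lower semicontinuity. Taking $\alpha=\rho$, $\beta=\nu$ and $t\to0$ gives \eqref{eq:growth}, which implies uniqueness.
\end{proof}

The second lemma is due to Naldi and Savar\'e \cite[Theorem 5.1]{NS}, who prove it for measures on a Hilbert space. Its proof goes back to Opial's expansion of a square \cite{Opi}. In $\R^d$ a truncation disposes of the mixed term.

\begin{lemma}[Opial property]\label{lem:opial}
If $\mu_n\wto\mu$ and $\nu\in\cP$, then
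\[
\liminf_{n\to\infty}\big[W_2^2(\mu_n,\nu)-W_2^2(\mu_n,\mu)\big]\ge W_2^2(\mu,\nu).
\]
\end{lemma}

\begin{proof}
By gluing, choose $X_n\sim\mu_n$, $Y_n\sim\mu$, $Z_n\sim\nu$ with $(X_n,Z_n)$ optimal and $\E|X_n-Y_n|=W_1(\mu_n,\mu)$. Expanding $|(X_n-Y_n)+(Y_n-Z_n)|^2$ gives
\[
W_2^2(\mu_n,\nu)\ge W_2^2(\mu_n,\mu)+W_2^2(\mu,\nu)-2\,\E\big[|X_n-Y_n|\,(|Y_n|+|Z_n|)\big].
\]
The constant $C:=\sup_n\E|X_n-Y_n|^2$ is finite. For $r>0$, the Cauchy--Schwarz inequality on $\{|Z_n|>r\}$ yields
\[
\E\big[|X_n-Y_n|\,|Z_n|\big]\le r\,W_1(\mu_n,\mu)+\Big(C\int_{|z|>r}|z|^2\,d\nu(z)\Big)^{1/2}.
\]
Letting $n\to\infty$ and then $r\to\infty$, we see that the left side tends to zero. The same holds with $Y_n$ in place of $Z_n$.
\end{proof}

\section{Inexact JKO}\label{sec:JKO}

Subtracting a constant, we assume from now on that $\inf\cG=0$. The function $\Phi=2\tau\cG+W_2^2(\cdot,\mu)$ is nonnegative, so $J_\tau(\mu)$ is well defined by Lemma~\ref{lem:growth}. Since $W_2^2(\rho,\mu)\ge0$,
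\begin{equation}\label{eq:compare}
\Phi(\nu)-\Phi(\rho)\le W_2^2(\mu,\nu)+2\tau\big(\cG(\nu)-\cG(\rho)\big)\qquad\text{for all }\rho,\nu\in\dom\cG.
\end{equation}
Together with \eqref{eq:growth} this gives the discrete EVI
\begin{equation}\label{eq:EVI}
W_2^2(J_\tau(\mu),\nu)+2\tau\cG(J_\tau(\mu))\le W_2^2(\mu,\nu)+2\tau\cG(\nu)\qquad\text{for all }\mu,\nu\in\cP.
\end{equation}
The convexity and lower semicontinuity of $\cG$ will not be used again.

\subsection{Distance-type error}

Here $\rho_n=J_{\tau_n}(\mu_n)$ and $W_2(\mu_{n+1},\rho_n)\le\epsilon_n$. We use \eqref{eq:EVI} three times: with $\nu$ a minimizer, with $\mu$ a cluster point, and with $\nu=\rho_{n-1}$. The first and third uses are the usual Fej\'er and descent estimates, as in \cite{Gul,DNV}.

\begin{lemma}\label{lem:fejer}
For every $\nu\in\argmin\cG$, the sequence $W_2(\mu_n,\nu)$ converges. Moreover,
\begin{equation}\label{eq:sum}
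2\sum_{n\ge0}\tau_n\cG(\rho_n)\le\sum_{n\ge0}\big[W_2^2(\mu_n,\bar\nu)-W_2^2(\rho_n,\bar\nu)\big]\le R^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $e_n:=\sum_{i\ge n}\epsilon_i$ and $a_n:=W_2(\mu_n,\nu)+e_n$. The triangle inequality gives $a_{n+1}\le W_2(\rho_n,\nu)+e_n$. By \eqref{eq:EVI}, and because $x^2-y^2\le(x+e_n)^2-(y+e_n)^2$ when $x\ge y$,
\[
0\le2\tau_n\cG(\rho_n)\le W_2^2(\mu_n,\nu)-W_2^2(\rho_n,\nu)\le a_n^2-a_{n+1}^2 .
\]
Thus $a_n$ is nonincreasing, and $W_2(\mu_n,\nu)=a_n-e_n$ converges. For $\nu=\bar\nu$ we have $a_0=R$, and summing gives \eqref{eq:sum}.
\end{proof}

The next lemma is where we depart from \cite{DNV}. It adapts Opial's proof of demiclosedness \cite{Opi}, with \eqref{eq:EVI} in the role of nonexpansivity. A related use of projections shows that closed convex subsets of Hadamard spaces are weakly sequentially closed \cite[Chapter 3]{Bac}.

\begin{lemma}\label{lem:key}
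Suppose that $\cG(\nu_n)\to0$ and that $W_2(\nu_n,\nu)$ converges for every $\nu\in\argmin\cG$. Then $\nu_n\wto\mu^*$ for some $\mu^*\in\argmin\cG$.
\end{lemma}

\begin{proof}
The sequence is bounded. Let $\mu$ be a cluster point, and put $\rho:=J_{\tau_0}(\mu)$. By \eqref{eq:EVI},
\[
W_2^2(\nu_n,\rho)-W_2^2(\nu_n,\mu)+2\tau_0\cG(\rho)\le2\tau_0\cG(\nu_n).
\]
Along a subsequence converging to $\mu$, Lemma~\ref{lem:opial} turns this into
\[
W_2^2(\mu,\rho)+2\tau_0\cG(\rho)\le0 .
\]
Both terms are nonnegative, so $\mu=\rho\in\argmin\cG$.

If $\mu$ and $\mu'$ are cluster points, it follows that $\ell:=\lim_n[W_2^2(\nu_n,\mu')-W_2^2(\nu_n,\mu)]$ exists. Lemma~\ref{lem:opial}, applied along the two subsequences, gives $\ell\ge W_2^2(\mu,\mu')$ and $-\ell\ge W_2^2(\mu,\mu')$. Hence $\mu=\mu'$, and the whole sequence converges by (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
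Part 1 is immediate from \eqref{eq:sum}. For $n\ge1$, inequality \eqref{eq:EVI} with $\mu=\mu_n$ and $\nu=\rho_{n-1}$ gives $\cG(\rho_n)\le\cG(\rho_{n-1})+\epsilon_{n-1}^2/(2\tau_n)$. Since $\sigma_{n+1}=\sigma_n+\tau_n$,
\[
\sigma_{n+1}\cG(\rho_n)-\sigma_n\cG(\rho_{n-1})\le\tau_n\cG(\rho_n)+\frac{\sigma_n}{2\tau_n}\epsilon_{n-1}^2 .
\]
Summing, and using $\sigma_1=\tau_0$ and \eqref{eq:sum}, we get $2\sigma_{n+1}\cG(\rho_n)\le R^2+K$.

In particular $\cG(\rho_n)\to0$. Since $W_2(\mu_{n+1},\rho_n)\to0$, Lemma~\ref{lem:fejer} shows that $W_2(\rho_n,\nu)$ converges for every minimizer $\nu$. By Lemma~\ref{lem:key}, $\rho_n\wto\mu^*\in\argmin\cG$. The bounded sequence $\{\mu_n\}_n$ has the same $W_1$-limit, so $\mu_n\wto\mu^*$.
\end{proof}

The condition $K<\infty$ entered the last paragraph only to supply a minimizing sequence close to $\{\mu_n\}_n$. Such a sequence always exists. To find it we use that a proximal step does not increase the distance to any point with a lower value than its output. The same fact underlies the self-contractedness of Euclidean proximal sequences \cite{DDDL,BD}.

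\begin{proposition}\label{prop:summable}
In Theorem~\ref{thm:dist}, the convergence of $\mu_n$ to a minimizer also holds when $K=\infty$.
\end{proposition}

\begin{proof}
The Lipschitz envelope $V(\mu):=\inf_\nu\{\cG(\nu)+W_2(\mu,\nu)\}$ is finite and $1$-Lipschitz, and $0\le V\le\cG$. For every $\nu$ we have
\[
V(\rho_n)\le\cG(\nu)+W_2(\mu_n,\nu).
\]
Indeed, if $\cG(\nu)\ge\cG(\rho_n)$ this follows from $V\le\cG$, and otherwise \eqref{eq:EVI} gives $W_2(\rho_n,\nu)\le W_2(\mu_n,\nu)$. Hence
\[
V(\mu_{n+1})\le V(\rho_n)+\epsilon_n\le\min\{V(\mu_n),\cG(\rho_n)\}+\epsilon_n .
\]
So $V(\mu_n)+\sum_{i\ge n}\epsilon_i$ is nonincreasing. Its limit is zero, because $\liminf_n\cG(\rho_n)=0$ by \eqref{eq:sum} and \eqref{eq:standing}. We can therefore choose $\nu_n$ with $\cG(\nu_n)+W_2(\mu_n,\nu_n)\to0$. By Lemmas~\ref{lem:fejer} and~\ref{lem:key}, $\nu_n\wto\mu^*\in\argmin\cG$, and then $\mu_n\wto\mu^*$ as before.
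\end{proof}

\subsection{Variational-type error}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $\Phi_n:=2\tau_n\cG+W_2^2(\cdot,\mu_n)$, with minimizer $\rho_n$. Condition \eqref{eq:varerr} reads $\Phi_n(\mu_{n+1})\le\Phi_n(\rho_n)+\epsilon_n^2$. In particular $\mu_{n+1}\in\dom\cG$, and \eqref{eq:growth} gives
\[
W_2^2(\rho_n,\nu)\le\Phi_n(\nu)-\Phi_n(\mu_{n+1})+\epsilon_n^2 .
\]
Taking $\nu=\mu_{n+1}$ shows that $W_2(\rho_n,\mu_{n+1})\le\epsilon_n$, so Lemma~\ref{lem:fejer} applies. For general $\nu\in\dom\cG$, \eqref{eq:compare} yields
\begin{equation}\label{eq:EVIvar}
W_2^2(\rho_n,\nu)+2\tau_n\cG(\mu_{n+1})\le W_2^2(\mu_n,\nu)+2\tau_n\cG(\nu)+\epsilon_n^2 .
\end{equation}
With $\nu=\bar\nu$ and \eqref{eq:sum} we obtain $2\sum_n\tau_n\cG(\mu_{n+1})\le R^2+\sum_n\epsilon_n^2\le2R^2$, which proves part 1. With $\nu=\mu_n$, $n\ge1$, we obtain $\cG(\mu_{n+1})\le\cG(\mu_n)+\epsilon_n^2/(2\tau_n)$, and hence
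\[
\sigma_{n+1}\cG(\mu_{n+1})-\sigma_n\cG(\mu_n)\le\tau_n\cG(\mu_{n+1})+\frac{\sigma_n}{2\tau_n}\epsilon_n^2 .
\]
Summing gives $2\sigma_n\cG(\mu_n)\le2R^2+K'$. Lemma~\ref{lem:key} with $\nu_n=\mu_n$ gives the convergence.
\end{proof}

Since \eqref{eq:varerr} implies the distance-type bound, Proposition~\ref{prop:summable} gives convergence of the iterates when $K'=\infty$ as well.

\begin{remark}\label{rem:normalization}
Two details of the variational statements in \cite{DNV} need care when the stepsizes are unbounded.

First, \eqref{eq:varerr} is the condition of \cite[Theorem 3.8]{DNV}, whereas the introduction of that paper prints the tolerance as $\epsilon_n^2$. If $\tau_n\le T$, that version follows from Theorem~\ref{thm:var} applied to $\sqrt{2T}\,\epsilon_n$. For unbounded stepsizes it is false: take $d=1$, $\cG\equiv0$, $\tau_n=4^n$, $\epsilon_n=2^{-n}$ and $\mu_n=\delta_n$.

Second, the best iterate in \cite[Theorem 3.8]{DNV} is taken over $0\le i<n$, while its proof, like ours, controls the range $1\le i\le n$. For bounded stepsizes $\sigma_n/\sigma_{n-1}\to1$, so both ranges give $O(1/\sigma_n)$. In general the shift is necessary, because the exact iterates $\mu_0,\dots,\mu_{n-1}$ do not depend on $\tau_{n-1}$, which can be arbitrarily large.
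\end{remark}

\section{Inexact proximal-gradient algorithm}\label{sec:PG}

Now let $\cG=\cE_F+\cH$, where $\cE_F(\mu):=\int F\,d\mu$, under the following assumptions.
\begin{itemize}
\item[(A1)] $F:\R^d\to\R$ is convex and differentiable, and $\nabla F$ is $L$-Lipschitz.
\item[(A2)] $\cH$ is proper, lower semicontinuous and convex along generalized geodesics.
\end{itemize}
By (A1), $\cE_F$ is finite on $\cP$, so $\dom\cG=\dom\cH$. We again suppose that $\cG$ has a minimizer $\bar\nu$. Given $\mu\in\cP$ and $\tau>0$, the proximal-gradient step $S_\tau(\mu)$ is the minimizer of
\begin{equation}\label{eq:PhiPG}
\Phi_{\tau,\mu}:=2\tau\cH+W_2^2(\cdot,\eta),\qquad\text{where }\eta:=(I-\tau\nabla F)_\#\mu\in\cP .
\end{equation}

The next lemma integrates the usual Euclidean estimate (compare \cite[Lemma 2.3]{BT}) over a coupling. The EVI that results is due to \cite[Proposition 8]{SKL} for absolutely continuous measures; see also \cite{DBCS} for a coupling argument in the Gaussian case.

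\begin{lemma}\label{lem:PG}
If $\tau L\le1$, then $\Phi=\Phi_{\tau,\mu}$ satisfies \eqref{eq:compare}. Moreover, it has a unique minimizer, and \eqref{eq:growth} holds.
\end{lemma}

\begin{proof}
Let $\rho,\nu\in\dom\cG$. Take an optimal pair $X\sim\mu$, $Z\sim\nu$, and put $U:=X-\tau\nabla F(X)\sim\eta$. By gluing, take $Y\sim\rho$ such that $(U,Y)$ is optimal. By (A1),
\begin{align*}
\langle\nabla F(X),Z-X\rangle&\le F(Z)-F(X),\\
\langle\nabla F(X),X-Y\rangle&\le F(X)-F(Y)+\tfrac L2|X-Y|^2 .
\end{align*}
Since $\tau L\le1$, it follows that
\begin{align*}
|U-Z|^2-|U-Y|^2&=|X-Z|^2-|X-Y|^2+2\tau\langle\nabla F(X),Z-Y\rangle\\
&\le|X-Z|^2+2\tau\big(F(Z)-F(Y)\big).
\end{align*}
Taking expectations gives
\[
W_2^2(\eta,\nu)-W_2^2(\eta,\rho)\le W_2^2(\mu,\nu)+2\tau\big(\cE_F(\nu)-\cE_F(\rho)\big).
\]
Adding $2\tau(\cH(\nu)-\cH(\rho))$ gives \eqref{eq:compare}. The choice $\nu=\bar\nu$ shows that $\Phi\ge\Phi(\bar\nu)-W_2^2(\mu,\bar\nu)$, so Lemma~\ref{lem:growth} applies with base point $\eta$.
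\end{proof}

\begin{theorem}\label{thm:PG}
Assume (A1), (A2), $\argmin\cG\ne\emptyset$, \eqref{eq:standing}, and $\tau_nL\le1$ for all $n$. Then Theorem~\ref{thm:dist} and Proposition~\ref{prop:summable} hold with $\rho_n:=S_{\tau_n}(\mu_n)$. Theorem~\ref{thm:var} holds with \eqref{eq:varerr} replaced by
\[
\Phi_{\tau_n,\mu_n}(\mu_{n+1})\le\min\Phi_{\tau_n,\mu_n}+\epsilon_n^2 .
\]
\end{theorem}

\begin{proof}
Section~\ref{sec:JKO} uses only one property of the step: for every $\mu\in\cP$ and every $\tau\in\{\tau_n\}_n$, it minimizes a function $\Phi$ with domain $\dom\cG$ that satisfies \eqref{eq:growth} and \eqref{eq:compare}. By Lemma~\ref{lem:PG}, $S_\tau(\mu)$ has this property.
\end{proof}

This recovers \cite[Theorems 4.6 and 4.10]{DNV} without Brenier's theorem, subdifferential calculus or approximation by regular measures. Those theorems assume in addition that $\dom\cH$ consists of absolutely continuous measures and that $\sup_n\tau_n<1/L$. Their weighted summability conditions also involve the errors rather than the squared errors, which is more restrictive.

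\section*{Conclusions}

The convergence theorems of \cite{DNV} follow from the discrete EVI and the Opial property, once the EVI is also applied at cluster points. Convexity and lower semicontinuity serve only to establish the one-step inequalities. For this reason a single proof covers both algorithms, and the absolute continuity assumption can be dropped, as conjectured in \cite{DNV}.

\end{document}
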